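\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{pifont}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\perm}{perm}
\newcommand{\permB}{\perm_{\mathrm{B}}}
\newcommand{\permD}{\perm_{\mathrm{B},2}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\Kn}{\mathcal{K}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\defeq}{\triangleq}
\allowdisplaybreaks

\begin{document}

\title{Worst-Case Analysis of the Degree-2 \\
       Bethe Permanent of Non-negative Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The ratio of the permanent of a non-negative $n \times n$ matrix to its Bethe
  permanent is at most $2^{n/2}$. Ng and Vontobel split this ratio into two
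  factors by inserting the degree-2 Bethe permanent, which is defined by
  averaging over double covers. We ask how large each factor can be. We prove
  that the degree-2 Bethe permanent is at most $3^{n/4}$ times the Bethe
  permanent, and we determine the matrices that attain this bound. For the other
  factor, we lower the known bound from $2^{n/4}$ to $2^{n/6}$. The main tool is
  an entropy inequality for random non-negative integer matrices whose row and
  column sums equal two.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a non-negative matrix $\mA = (a_{i,j})$ of size $n \times n$. With $\Sn$
denoting the set of permutations of $[n] \defeq \{1,\ldots,n\}$, its permanent is
\begin{align*}
  \perm(\mA) &\defeq \sum_{\sigma \in \Sn} \prod_{i \in [n]} a_{i,\sigma(i)}.
\end{align*}
We assume throughout that $\perm(\mA) > 0$.

The Bethe permanent $\permB(\mA)$ is a tractable substitute for $\perm(\mA)$,
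given by a convex optimization problem~\cite{Von13}. It can also be described by
graph covers~\cite{Von13,Von13b}. Namely, let $\perm_{\mathrm{B},M}(\mA)$ be the
$M$-th root of the expected permanent of the matrix obtained by replacing every
$a_{i,j}$ by $a_{i,j}$ times an independent, uniformly random $M \times M$
permutation matrix. Then $M = 1$ gives $\perm(\mA)$, and the limit superior as
$M \to \infty$ gives $\permB(\mA)$.

Ng and Vontobel~\cite{NV22} studied the error of the Bethe permanent through the
factorization
\begin{align}
  \underbrace{\frac{\perm(\mA)}{\permB(\mA)}}_{\text{\ding{192}}}
    &= \underbrace{\frac{\perm(\mA)}{\permD(\mA)}}_{\text{\ding{193}}}
       \cdot
       \underbrace{\frac{\permD(\mA)}{\permB(\mA)}}_{\text{\ding{194}}} \ ,
  \label{eq:ratios}
\end{align}
and showed that both factors are of order $\sqrt[4]{n}$ for the all-one matrix.
The range of the ratio~\ding{192} is known. It is at least $1$ by work of
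Schrijver and Gurvits~\cite{Sch98,Gur11}, and it is at most $2^{n/2}$ by a
theorem of Anari and Rezaei~\cite{AR19}. The upper bound is attained by the
block-diagonal matrix with all-one blocks of size $2 \times 2$.

This raises the question of how large the two factors in~\eqref{eq:ratios} can
be. In particular, once one has passed to double covers, how far from the Bethe
permanent can one still be? Our main result answers the latter question:
\begin{align}
  \frac{\permD(\mA)}{\permB(\mA)} &\leq 3^{n/4}.
  \label{eq:main}
\end{align}
We complement it with the following statements.
\begin{itemize}

\item The bound~\eqref{eq:main} is attained for every even $n$. Up to trivial
  modifications, the extremal matrices are the block-diagonal matrices with
  positive rank-one blocks of size $2 \times 2$.

\item The ratio~\ding{193} satisfies
  \begin{align}
    \frac{\perm(\mA)}{\permD(\mA)} &\leq 2^{n/6}.
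    \label{eq:second}
  \end{align}
  Here $2 \times 2$ blocks are \emph{not} extremal. They give $(4/3)^{n/4}$,
  whereas $3 \times 3$ blocks give the larger value $(12/7)^{n/6}$. We do not
  determine the exact worst case of this ratio.

\item If the ratio~\ding{192} exceeds $3^{n/4}$ by an exponential factor, then
  the ratio~\ding{193} is exponentially large as well. Thus double covers always
  detect a sufficiently large error of the Bethe permanent.

\end{itemize}
Table~\ref{tab:bounds} summarizes the resulting growth rates.

\begin{table}
  \caption{Bounds on the largest value of $(\text{ratio})^{1/n}$.}
  \label{tab:bounds}
  \centering
  \renewcommand{\arraystretch}{1.3}
  \begin{tabular}{c|c|c|c}
    ratio & earlier bound & this paper & attained \\
    \hline
    \ding{193} & $2^{1/4} \approx 1.189$ & $2^{1/6} \approx 1.122$
               & $(12/7)^{1/6} \approx 1.094$ \\
    \ding{194} & $2^{1/2} \approx 1.414$ & $3^{1/4} \approx 1.316$
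               & $3^{1/4} \approx 1.316$
  \end{tabular}
\end{table}

To our knowledge, the best earlier bounds for arbitrary $\mA$ were the following.
Huang, Kashyap, and Vontobel~\cite{HKV24} showed that the ratio~\ding{193} lies
between $1$ and $2^{n/4}$; for the lower bound see also~\cite{Csi17}. Together
with~\cite{AR19}, this bounds the ratio~\ding{194} by $2^{n/2}$. Asymptotic
formulas for the ratio~\ding{193} have been obtained for block-structured
matrices~\cite{WV26}. The Anari--Rezaei bound itself has recently been refined
for matrices whose support has large girth~\cite{DJ26}, and corrected versions of
the Bethe permanent with smaller worst-case error were given
in~\cite{Ana26,NP26}. These three papers concern approximations of $\perm(\mA)$,
rather than the factors in~\eqref{eq:ratios}.

Section~\ref{sec:nfg} expresses the ratio~\ding{194} in terms of an entropy, and
Section~\ref{sec:entropy} bounds this entropy. Sections~\ref{sec:third}
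and~\ref{sec:second} establish~\eqref{eq:main} and~\eqref{eq:second},
respectively. Section~\ref{sec:conclusion} lists open problems. The longer proofs
appear in the appendices.

Our proof of~\eqref{eq:main} reveals a random matrix one column at a time, in the
spirit of~\cite{Rad97,Hub06}. From~\cite{AR19} we borrow the ideas of pairing an
order with its reverse and of merging neighboring entries of a probability vector
until three remain. The new ingredient is a family of entropy bounds for a column
that holds two units. We select a member of this family separately for each
matrix entry and each direction.

\section{Normal Factor Graph and \\ Entropy Representation}
\label{sec:nfg}

Entropies are measured in nats, and $0 \cdot \ln 0 \defeq 0$. Let
\begin{align*}
  s(x) &\defeq -x \ln x + (1-x) \ln(1-x), \quad x \in [0,1],
\end{align*}
and let $\Kn$ be the set of non-negative integer matrices of size $n \times n$
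whose row and column sums all equal $2$. We use three known facts.
\begin{itemize}

\item By~\cite{Von13},
  \begin{align}
    \ln \permB(\mA)
      &= \max_{(x_{i,j})} \sum_{i,j} \bigl( x_{i,j} \ln a_{i,j} + s(x_{i,j}) \bigr),
    \label{eq:bethe}
  \end{align}
  where the maximum is over doubly stochastic matrices.

\item By~\cite[Proposition~1]{NV22}, $\permD(\mA)^2$ is the partition function of
  a normal factor graph on the complete bipartite graph. A valid configuration
  covers the vertices by disjoint single edges and cycles. A single edge $(i,j)$
  contributes the factor $a_{i,j}^2$, and an edge of a cycle contributes
  $a_{i,j}$. Recording these exponents in a matrix yields
  \begin{align}
    \permD(\mA)^2 &= \sum_{(k_{i,j}) \in \Kn} \prod_{i,j} a_{i,j}^{k_{i,j}}.
    \label{eq:tables}
  \end{align}

\item Let $\sigma_1, \sigma_2$ be independent random permutations, each taking
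  the value $\sigma$ with probability $\prod_i a_{i,\sigma(i)} / \perm(\mA)$. Let
  $c(\sigma_1,\sigma_2)$ count the cycles of $\sigma_1 \circ \sigma_2^{-1}$ that
  are not fixed points. By~\cite[Proposition~2]{NV22},
  \begin{align}
    \permD(\mA)^2 &= \perm(\mA)^2 \cdot \E\bigl[ 2^{-c(\sigma_1,\sigma_2)} \bigr].
    \label{eq:cycles}
  \end{align}

\end{itemize}

Let $\mK = (K_{i,j})$ be a random element of $\Kn$ whose probabilities are
proportional to the terms of~\eqref{eq:tables}, and let
$p_{i,j} \defeq \E[K_{i,j}]/2$. Then
\begin{align*}
  2 \ln \permD(\mA) &= H(\mK) + 2 \sum_{i,j} p_{i,j} \ln a_{i,j}.
\end{align*}
The matrix $(p_{i,j})$ is doubly stochastic, so~\eqref{eq:bethe} gives
\begin{align}
  2 \ln \frac{\permD(\mA)}{\permB(\mA)}
    &\leq H(\mK) - 2 \sum_{i,j} s(p_{i,j}).
  \label{eq:reduction}
\end{align}

\section{Worst-Case Analysis: Entropy Bound}
\label{sec:entropy}

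Define
\begin{align*}
  \eta(x) &\defeq x \ln \frac{1+x}{2x^2}, \quad x \in (0,1],
  \qquad \eta(0) \defeq 0.
\end{align*}
For $l, r \geq 0$ and $p > 0$ with $l + p + r = 1$, let $W(l,p,r)$ be the
smallest of the three numbers
\begin{align}
  2p \ln \frac{(1-l)(1-r)}{p^2}, \quad \eta(p) + 3l, \quad \eta(p) + 3r.
  \label{eq:W}
\end{align}
Moreover, let $W(l,0,r) \defeq 0$. We apply $W$ to an entry $p$ of a probability
vector, with $l$ and $r$ the total masses to its left and right.

\begin{proposition}
  \label{prop:entropy}
  Let $\mK$ be an arbitrary random element of $\Kn$. Let
  $p_{i,j} \defeq \E[K_{i,j}]/2$, $l_{i,j} \defeq \sum_{j' < j} p_{i,j'}$, and
  $r_{i,j} \defeq \sum_{j' > j} p_{i,j'}$. Then
  \begin{align*}
    2 H(\mK) &\leq \sum_{i,j} W(l_{i,j}, p_{i,j}, r_{i,j}).
  \end{align*}
\end{proposition}

\begin{proof}
  See Appendix~\ref{app:entropy}.
\end{proof}

The first number in~\eqref{eq:W} is twice the corresponding quantity for random
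permutations in~\cite{AR19}, and on its own it leads only to the bound $2^{n/2}$.
The other two numbers are smaller for an entry that has little mass on one side.
The constant in~\eqref{eq:main} comes from $2\eta(1/2) = \ln 3$.

Proposition~\ref{prop:entropy} allows us to treat each row separately.

\begin{proposition}
  \label{prop:row}
  Let $(p_1,\ldots,p_n)$ be a probability vector, and let
  $l_j \defeq \sum_{j' < j} p_{j'}$ and $r_j \defeq \sum_{j' > j} p_{j'}$. Then
  \begin{align*}
    \sum_{j \in [n]} \bigl( W(l_j,p_j,r_j) - 4 s(p_j) \bigr) &\leq \ln 3.
  \end{align*}
  The inequality is strict unless two of the $p_j$ equal $1/2$.
\end{proposition}

\begin{proof}
  See Appendix~\ref{app:row}.
\end{proof}

In outline, the proof uses the function $u \defeq \eta - 4s$ as follows.
\begin{itemize}

\item An initial or final segment of total mass $x \leq 1/2$ contributes at most
  $u(x)$ to the sum, however that mass is subdivided.

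\item Cutting the vector at a median entry therefore leaves an inequality in two
  variables, the masses on the two sides of that entry.

\item Convexity arguments reduce this inequality to a few evaluations of
  elementary functions.

\end{itemize}

\section{Worst-Case Analysis: \\ Double Covers vs.\ Bethe Permanent}
\label{sec:third}

Call a position $(i,j)$ \emph{active} if $\sigma(i) = j$ for some
$\sigma \in \Sn$ with $\prod_{i'} a_{i',\sigma(i')} > 0$. By the
Birkhoff--von Neumann theorem, the entries in inactive positions affect
neither~\eqref{eq:bethe} nor~\eqref{eq:tables}.

\begin{theorem}
  \label{thm:main}
  Every non-negative $n \times n$ matrix $\mA$ with positive permanent satisfies
  \begin{align*}
    \permD(\mA) &\leq 3^{n/4} \cdot \permB(\mA).
  \end{align*}
  Equality holds if and only if, after setting the inactive entries to zero and
  permuting rows and columns, $\mA$ is block-diagonal with positive rank-one
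  blocks of size $2 \times 2$.
\end{theorem}

\begin{proof}
  Propositions~\ref{prop:entropy} and~\ref{prop:row} give
  \begin{align*}
    2H(\mK) - 4 \sum_{i,j} s(p_{i,j}) &\leq n \ln 3.
  \end{align*}
  The inequality now follows from~\eqref{eq:reduction}. The equality statement is
  proved in Appendix~\ref{app:equality}.
\end{proof}

Inserting Theorem~\ref{thm:main} into~\eqref{eq:ratios} yields a lower bound on
the ratio~\ding{193} in terms of the ratio~\ding{192}, with no structural
assumption on $\mA$.

\begin{corollary}[of Theorem~\ref{thm:main}]
  If $\perm(\mA) \geq 3^{n/4} \cdot 2^{\delta n} \cdot \permB(\mA)$, then
  \begin{align*}
    \frac{\perm(\mA)}{\permD(\mA)} \geq 2^{\delta n}
    \quad \text{and} \quad
    \E\bigl[ c(\sigma_1,\sigma_2) \bigr] \geq 2 \delta n.
  \end{align*}
\end{corollary}

\begin{proof}
  The first claim follows from~\eqref{eq:ratios}. The second follows from the
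  first, by~\eqref{eq:cycles} and Jensen's inequality.
\end{proof}

\section{Worst-Case Analysis: \\ Permanent vs.\ Double Covers}
\label{sec:second}

The ratios~\ding{192} and~\ding{194} have a common maximizer. The following
example shows that it does not maximize the ratio~\ding{193}.

\begin{example}
  \label{ex:blocks}
  Let $\mA$ be block-diagonal with all-one blocks of size $d \times d$.
  By~\eqref{eq:tables}, the ratio~\ding{193} equals
  $\bigl( (d!)^2 / |\mathcal{K}_d| \bigr)^{n/(2d)}$. For $d = 2, 3, 4$ we have
  $|\mathcal{K}_d| = 3, 21, 282$, so the $n$-th root of this ratio is
  approximately $1.0746$, $1.0940$, $1.0934$, respectively.
\end{example}

The earlier bound $2^{n/4}$ corresponds to using
$c(\sigma_1,\sigma_2) \leq n/2$ in~\eqref{eq:cycles}. It allows
$\sigma_1 \circ \sigma_2^{-1}$ to consist entirely of transpositions. In
expectation, however, this permutation has fewer transpositions than fixed
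points.

\begin{proposition}
  \label{prop:transpositions}
  Let $q_{i,j} \defeq \Pr[\sigma_1(i) = j]$, and let $c_\ell$ be the number of
  cycles of length $\ell$ of $\sigma_1 \circ \sigma_2^{-1}$. Then
  \begin{align*}
    \E[c_1] = \sum_{i,j} q_{i,j}^2,
    \qquad
    \E[c_2] \leq \sum_{i,j} q_{i,j}^2 (1 - q_{i,j}).
  \end{align*}
\end{proposition}

\begin{proof}
  See Appendix~\ref{app:transpositions}.
\end{proof}

\begin{theorem}
  \label{thm:second}
  Every non-negative $n \times n$ matrix $\mA$ with positive permanent satisfies
  $\E\bigl[ c(\sigma_1,\sigma_2) \bigr] \leq n/3$ and
  \begin{align*}
    \perm(\mA) &\leq 2^{n/6} \cdot \permD(\mA).
  \end{align*}
\end{theorem}

\begin{proof}
  There are at most $(n - c_1 - 2c_2)/3$ cycles of length three or more. Hence
  $c(\sigma_1,\sigma_2) \leq (n - c_1 + c_2)/3$, and
  Proposition~\ref{prop:transpositions} gives the first claim. By Jensen's
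  inequality, the expectation in~\eqref{eq:cycles} is then at least $2^{-n/3}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have determined the worst case of the ratio~\ding{194} and narrowed that of
the ratio~\ding{193}. Three problems remain open.
\begin{itemize}

\item We conjecture that the ratio~\ding{193} is at most $(12/7)^{n/6}$. Blocks
  of sizes three and four give nearly the same value in Example~\ref{ex:blocks},
  so a proof would have to be almost exact for both.

\item We conjecture that
  \begin{align*}
    \perm_{\mathrm{B},M}(\mA) &\leq (M+1)^{n/(2M)} \cdot \permB(\mA)
  \end{align*}
  for every $M$. All-one blocks of size $2 \times 2$ give equality. The case
  $M = 1$ is the theorem of~\cite{AR19}, and the case $M = 2$ is
  Theorem~\ref{thm:main}.

\item In view of~\cite{DJ26}, one may ask whether $3^{n/4}$ can be replaced by
  $3^{n/g}$ when the support of $\mA$ has girth at least $g$. This is the value
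  for disjoint cycles of length $g$ with unit weights.

\end{itemize}

\appendices

\section{Proof of Proposition~\ref{prop:entropy}}
\label{app:entropy}

We first bound the entropy of one column by a sum of costs, one for each row.
With a triple $\tau = (\alpha,\beta,\gamma)$ of non-negative numbers we
associate the costs
\begin{align*}
  f_\tau(0) &\defeq \alpha + \gamma, \\
  f_\tau(1) &\defeq \alpha + \tfrac{1}{2}(\beta + \gamma) - 1
                    - \tfrac{1}{2} \ln(2 \alpha \gamma), \\
  f_\tau(2) &\defeq \alpha + \beta - 2 - \ln(\alpha \beta).
\end{align*}
A cost may be $+\infty$. Below, this happens only on events of probability zero.

\begin{lemma}
  \label{lem:column}
  Let $K_1, \ldots, K_n$ be non-negative integer random variables with sum $2$.
  For any fixed triples $\tau_i = (\alpha_i,\beta_i,\gamma_i)$,
  \begin{align*}
    H(K_1,\ldots,K_n) &\leq \sum_{i \in [n]} \E\bigl[ f_{\tau_i}(K_i) \bigr].
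  \end{align*}
\end{lemma}

\begin{proof}
  Let $(I_1,I_2)$ list, in uniformly random order, the multiset that contains
  each $i$ exactly $K_i$ times. Then
  \begin{align*}
    H(K_1,\ldots,K_n)
      &= H(I_1) + H(I_2 \mid I_1) \\
      &\quad - \Pr[I_1 \neq I_2] \cdot \ln 2.
  \end{align*}
  Let $Y_i \defeq \beta_i$ if $i = I_1$, and $Y_i \defeq \gamma_i$ otherwise. The
  inequality $-x \ln x \leq -x \ln y + y - x$ gives
  \begin{align*}
    H(I_1) &\leq \E[ - \ln \alpha_{I_1} ] + \sum_i \alpha_i - 1, \\
    H(I_2 \mid I_1) &\leq \E[ - \ln Y_{I_2} ] + \sum_i \E[Y_i] - 1.
  \end{align*}
  We distribute these terms among the rows. Write the constant $-2$ as
  $-\sum_i K_i$. When $I_1 \neq I_2$, split the term $-\ln 2$ equally between the
  two rows with $K_i = 1$. Given $(K_1,\ldots,K_n)$, such a row equals $I_1$ or
  $I_2$ with probability $1/2$ each, whereas a row with $K_i = 2$ equals both.
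  Thus the conditional expectation of the share of row $i$ is $f_{\tau_i}(K_i)$.
\end{proof}

Expand $H(\mK)$ by the chain rule twice, revealing the columns first from left to
right and then from right to left. Apply Lemma~\ref{lem:column} to each column,
conditionally on the columns already revealed in that pass. The triple for
position $(i,j)$ may depend on the pass and on the number $d \in \{0,1,2\}$ of
units of row $i$ that lie outside the revealed columns.

Triples for different positions can be chosen separately. It therefore suffices
to fix $(i,j)$ and to show that each number in~\eqref{eq:W} bounds the expected
sum of its two costs for some choice of triples. Omitting the indices, let
\begin{align*}
  K \defeq K_{i,j}, \quad
  L \defeq \sum_{j' < j} K_{i,j'}, \quad
  R \defeq \sum_{j' > j} K_{i,j'}.
\end{align*}
These variables sum to $2$ and have means $2p$, $2l$, $2r$. In the first pass
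$d = K + R$, and in the second pass $d = K + L$. If $p = 0$, the triple $(0,0,0)$
has cost zero. For $p > 0$ we use the following rules.
\begin{itemize}

\item \emph{Rule~1, with parameter $\rho > 0$.} For $d = 2, 1, 0$, use
  $(\rho,\rho,\rho)$, $(\rho/2,0,\rho/2)$, $(0,0,0)$, respectively. Substitution
  shows that, for $K \leq d$, the cost is at most
  \begin{align*}
    d \rho - K - K \ln \rho + \varepsilon.
  \end{align*}
  Here $\varepsilon = -\frac{1}{2} \ln 2$ if $(K,d) = (1,2)$,
  $\varepsilon = \frac{1}{2} \ln 2$ if $(K,d) = (1,1)$, and $\varepsilon = 0$
  otherwise.

\item \emph{Rule~2.} Regardless of $d$, use
  $\bigl( p, \frac{2p}{1+p}, \frac{p}{1+p} \bigr)$. Since $\beta = 2\gamma$, the
  cost is an affine function of $K$. Its expectation is therefore
  $(1-p) f_\tau(0) + p f_\tau(2) = \eta(p)$.

\item \emph{Rule~3.} For $d = 2, 1, 0$, use $(1,1,1)$, $(1/2,0,1)$, $(0,0,0)$,
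  respectively. For $d = 2$, the costs of $K = 0,1,2$ are $2$,
  $1 - \frac{1}{2} \ln 2$, $0$. For $d = 1$, the costs of $K = 0,1$ are
  $\frac{3}{2}$, $0$. Hence the cost is at most $\frac{3}{2}(d - K)$.

\end{itemize}

Use Rule~1 with $\rho = p/(1-l)$ in the first pass and with $\rho = p/(1-r)$ in
the second. In each pass $\E[d\rho - K] = 0$. If $K = 1$, then $d = 1$ in one
pass and $d = 2$ in the other, so the two terms $\varepsilon$ cancel. The
expected total cost is thus at most $2p \ln\bigl( (1-l)(1-r)/p^2 \bigr)$.

Using Rule~2 in the first pass and Rule~3 in the second gives at most
$\eta(p) + \frac{3}{2} \E[L] = \eta(p) + 3l$. Exchanging these two rules gives at
most $\eta(p) + 3r$. This proves Proposition~\ref{prop:entropy}.

\section{Proof of Proposition~\ref{prop:row}}
\label{app:row}

Let $h$ be the binary entropy function, and define
\begin{align*}
  G(x) &\defeq x \ln \frac{2}{1+x}, \\
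  u(x) &\defeq \eta(x) - 4s(x) \\
       &= 2x \ln x - 4(1-x) \ln(1-x) - G(x).
\end{align*}
We have $G''(x) = -(2+x)/(1+x)^2$, and so $\eta''(x) = -2/x - G''(x) < 0$. Since
$s(1-x) = -s(x)$, it follows that
\begin{align}
  u(x) + u(1-x) &= \eta(x) + \eta(1-x) \leq \ln 3,
  \label{eq:two}
\end{align}
with equality only for $x = 1/2$.

Let $l, r \geq 0$ and $p > 0$ satisfy $l + p + r = 1$, and let
$w(l,p,r) \defeq W(l,p,r) - 4s(p)$. This function is symmetric in $l$ and $r$,
and it is bounded above by each of
\begin{align*}
  w_1 &\defeq 2p \ln\bigl( (1-l)(1-r) \bigr) - 4(1-p) \ln(1-p), \\
  w_2 &\defeq u(p) + 3l.
\end{align*}
Put $t \defeq l + p$, $\theta \defeq l/t$, and
\begin{align*}
  \Delta_\nu &\defeq u(l) + w_\nu - u(t), \quad \nu \in \{1,2\}.
\end{align*}
If $l = 0$, then $\Delta_2 = 0$. For $l, r > 0$, we express both differences in
terms of
\begin{align}
  D &\defeq (1-t) \ln(1-t) - (1-l) \ln(1-l) \nonumber \\
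    &\quad - (1-p) \ln(1-p) \nonumber \\
    &= \int_0^l \!\! \int_0^p \frac{\mathrm{d}y \, \mathrm{d}x}{1 - x - y}
     \ \leq \ l \ln \frac{1-l}{r}.
  \label{eq:D}
\end{align}
The last step replaces $x$ by $l$ in the integrand. Expanding the definitions
gives
\begin{align}
  \Delta_1 &= 2l \ln \theta + 2p \ln(1-l) + 4D + G(t) - G(l),
  \label{eq:Delta1} \\
  \Delta_2 &= 2l \ln \theta + 2p \ln(1-\theta) + 4D + 3l \nonumber \\
           &\quad - l \ln \frac{1+t}{1+l} - p \ln \frac{1+t}{1+p}. \nonumber
\end{align}
We have $p \ln(1-\theta) \leq -p\theta = -l(1-\theta)$. Using also
$\ln(y/x) \geq (y-x)/y$, we obtain
\begin{align}
  \frac{\Delta_2}{l}
    &\leq 2 \ln \theta + 1 + 2\theta + \frac{4D}{l} - \frac{2p}{1+t}.
  \label{eq:Delta2}
\end{align}

\subsection{Entries on one side of the median}

\begin{lemma}
  \label{lem:merge}
  If $t \leq 1/2$, then $u(l) + w(l,p,r) \leq u(t)$. The inequality is strict if
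  $l > 0$.
\end{lemma}

\begin{proof}
  We may assume $l > 0$. Since $1/(1-z) \leq 1 + 2z$ on $[0,1/2]$, the integral
  in~\eqref{eq:D} gives $D \leq (1+t) lp \leq \frac{3}{2} lp$.

  Suppose first that $\theta \leq 1/6$. From~\eqref{eq:Delta2} and
  $p \leq (1-\theta)/2$,
  \begin{align*}
    \frac{\Delta_2}{l}
      &\leq 2 \ln \theta + 1 + 2\theta + \frac{14}{3} p
       \leq -2 \ln 6 + \frac{10}{3} < 0.
  \end{align*}

  Now suppose that $\theta \geq 1/6$. Since $\ln(1+t) \geq \frac{4}{5} t$ on
  $[0,1/2]$,
  \begin{align*}
    G(t) - G(l)
      &= p \ln \frac{2}{1+t} - l \ln \frac{1+t}{1+l} \\
      &\leq p \bigl( \ln 2 - \tfrac{4}{5} t - \tfrac{2}{3} l \bigr).
  \end{align*}
  Inserting this and $\ln(1-l) \leq -l$ into~\eqref{eq:Delta1} yields
  \begin{align*}
    \frac{\Delta_1}{p}
      &\leq \frac{2 \theta \ln \theta}{1-\theta} + \ln 2
            + t \Bigl( \frac{10}{3} \theta - \frac{4}{5} \Bigr) \\
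      &\leq \frac{2 \theta \ln \theta}{1-\theta} + \ln 2
            + \max\Bigl\{ 0, \frac{5}{3} \theta - \frac{2}{5} \Bigr\}.
  \end{align*}
  The last expression is convex in $\theta$, because
  \begin{align*}
    \frac{\theta \ln \theta}{1-\theta}
      &= - \int_0^1 \frac{\theta}{z + (1-z)\theta} \, \mathrm{d}z
  \end{align*}
  and the integrand is concave in $\theta$. Its value at $\theta = 1/6$ is
  $\ln 2 - \frac{2}{5} \ln 6 < 0$, and its limit as $\theta \to 1$ is
  $\ln 2 - \frac{11}{15} < 0$. Hence $\Delta_1 < 0$.
\end{proof}

\subsection{The median entry}

\begin{lemma}
  \label{lem:median}
  If $l, r \leq 1/2$, then $u(l) + w(l,p,r) + u(r) \leq \ln 3$. The inequality is
  strict unless $\{l,r\} = \{0,1/2\}$.
\end{lemma}

\begin{proof}
  By symmetry, assume $l \leq r$.

  \emph{Case 1: $r \geq 1/4$ and $l \leq r/6$.} The left-hand side is at most
  $\Delta_2 + u(1-r) + u(r)$. By~\eqref{eq:two}, it suffices to show that
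  $\Delta_2 < 0$ when $l > 0$. Since $t = 1 - r \geq 1/2$, we have
  $\theta \leq 2l$ and thus $2\theta + 4\ln(1-l) \leq 0$. Therefore~\eqref{eq:D}
  and~\eqref{eq:Delta2} give
  \begin{align*}
    \frac{\Delta_2}{l}
      &\leq 1 + 2 \ln \frac{l}{r^2 (1-r)} - \frac{2p}{2-r} \\
      &\leq -2 \ln\bigl( 6r(1-r) \bigr) - \frac{4}{3} + \frac{8}{3(2-r)},
  \end{align*}
  where the second step uses $l \leq r/6$ and $p \geq 1 - 7r/6$. The last
  expression is convex in $r$. It equals
  $\frac{4}{21} - 2 \ln \frac{9}{8} < 0$ at $r = 1/4$ and
  $\frac{4}{9} - 2 \ln \frac{3}{2} < 0$ at $r = 1/2$.

  \emph{Case 2: all remaining $(l,r)$.} Fix $r$. Put $l_0 \defeq 0$ if $r < 1/4$,
  and $l_0 \defeq r/6$ otherwise, so that $l \in [l_0,r]$. With $p = 1 - l - r$,
  consider
  \begin{align*}
    F_r(l)
      &\defeq u(l) + w_1 + u(r) \\
      &= 2l \ln l + 2r \ln r - 4(l+r) \ln(l+r) \\
      &\quad - 2(1-l+r) \ln(1-l) \\
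      &\quad - 2(1+l-r) \ln(1-r) - G(l) - G(r).
  \end{align*}
  For $0 < l \leq r$,
  \begin{align*}
    F_r''(l)
      &= \frac{2}{l} - \frac{4}{l+r} - \frac{2(1-l-r)}{(1-l)^2}
         + \frac{2+l}{(1+l)^2} \\
      &\geq - \frac{2(1-2l)}{(1-l)^2} + \frac{2+l}{(1+l)^2} \\
      &= -3l + l^2 \Bigl( \frac{2}{(1-l)^2} + \frac{4+3l}{(1+l)^2} \Bigr) \\
      &\geq -3l + 5l^2 > -\frac{1}{2}.
  \end{align*}
  Here we used $(1-l)^{-2} + (1+l)^{-2} \geq 2$ and $2 + 3l \geq (1+l)^2$. Thus
  $F_r(l) + l^2/4$ is convex on $[l_0,r]$. Writing
  $l = (1-\lambda) l_0 + \lambda r$, we get
  \begin{align}
    F_r(l)
      &\leq (1-\lambda) \Bigl( F_r(l_0) + \frac{(r-l_0)^2}{4} \Bigr)
            + \lambda F_r(r).
    \label{eq:chord}
  \end{align}
  It remains to examine the endpoints.
  \begin{itemize}

  \item \emph{The endpoint $l = r$.} We have
    \begin{align*}
      F_r(r) &= -4r \ln(4r) - 4 \ln(1-r) - 2G(r),
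    \end{align*}
    which equals $\ln 3$ at $r = 1/2$. Its derivative in $r$ is
    \begin{align*}
      &-4 \ln(4r) - 4 + \frac{4}{1-r} - 2G'(r) \\
      &\qquad \geq 3 - 3r - 4 \ln \tfrac{4}{3} - 2G'(r),
    \end{align*}
    where we replaced the convex functions $-\ln(4r)$ and $1/(1-r)$ by their
    tangents at $r = 1/3$. The lower bound is concave because $G''$ is
    increasing, and it exceeds $0.4$ at both $r = 0$ and $r = 1/2$. Hence
    $F_r(r) < \ln 3$ for $r < 1/2$.

  \item \emph{The endpoint $l_0 = 0$, for $r < 1/4$.} Here
    $F_r(0) = 2h(r) - G(r)$. This is increasing in $r$, since
    $2h'(r) \geq 2\ln 3$ and $G'(r) \leq \ln 2$. Therefore
    \begin{align*}
      F_r(0) + \tfrac{1}{4} r^2
        &\leq 2h(\tfrac{1}{4}) - G(\tfrac{1}{4}) + \tfrac{1}{64}
         < 1.03 < \ln 3.
    \end{align*}

  \item \emph{The endpoint $l_0 = r/6$, for $r \geq 1/4$.} We have
    \begin{align*}
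      F_r(l_0) &= 2h(r) - G(r) + \bigl( \Delta_1 - G(t) \bigr),
    \end{align*}
    with $\Delta_1$ evaluated at $l = l_0$. By~\eqref{eq:D},
    \eqref{eq:Delta1}, and the bounds $\ln(1 \pm l_0) \leq \pm l_0$,
    \begin{align*}
      \frac{\Delta_1 - G(t)}{l_0}
        &\leq -2 \ln\bigl( 6r(1-r) \bigr) - 2(1-r) - \ln 2.
    \end{align*}
    The right-hand side is convex in $r$ and is below $-12/5$ at both $r = 1/4$
    and $r = 1/2$. Thus $\Delta_1 - G(t) \leq -\frac{2}{5} r$.

    Put $z \defeq \frac{1}{2} - r$, so that $h(r) \leq \ln 2 - 2z^2$. The convex
    function $\ln \frac{2}{1+x}$ agrees with $2(1-x) \ln \frac{4}{3}$ at
    $x = 1/2$ and $x = 1$, and so lies above it for $x \leq 1/2$. Hence
    $G(r) \geq 2 (\frac{1}{4} - z^2) \ln \frac{4}{3}$. Altogether,
    \begin{align*}
      &F_r(l_0) + \tfrac{1}{4} (r-l_0)^2 \\
      &\quad \leq 2h(r) - G(r) - \tfrac{2}{5} r + \tfrac{25}{144} r^2 \\
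      &\quad \leq 1.086 + 0.23 z - 3z^2 < 1.091 < \ln 3.
    \end{align*}

  \end{itemize}
  By~\eqref{eq:chord}, $F_r(l) < \ln 3$ unless $l = r = 1/2$. That point is
  excluded because $p > 0$.
\end{proof}

\subsection{Completing the proof}

Zero entries contribute nothing, so we discard them. Let $m$ be the largest index
with $l_m \leq 1/2$. Then also $r_m \leq 1/2$. For $j < m$, Lemma~\ref{lem:merge}
gives
\begin{align*}
  w(l_j,p_j,r_j) &\leq u(l_{j+1}) - u(l_j).
\end{align*}
Since $u(0) = 0$, these terms sum to at most $u(l_m)$. Symmetrically, the terms
with $j > m$ sum to at most $u(r_m)$. Lemma~\ref{lem:median} now bounds the total
by $\ln 3$.

In the case of equality, Lemma~\ref{lem:median} forces
$\{l_m,r_m\} = \{0,1/2\}$, and thus $p_m = 1/2$. The strict inequality in
Lemma~\ref{lem:merge} then forces the side of mass $1/2$ to consist of a single
entry. This proves Proposition~\ref{prop:row}.

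\section{Proof of the Equality Case of Theorem~\ref{thm:main}}
\label{app:equality}

Suppose that equality holds. By Proposition~\ref{prop:row}, every row of the
matrix $(p_{i,j})$ from Section~\ref{sec:nfg} has two entries equal to $1/2$.
This matrix is doubly stochastic, so the same is true of every column. Its
support, which is the set of active positions, is therefore a disjoint union of
$m \leq n/2$ cycles in the complete bipartite graph.

For any matrix whose active positions have this form, both \eqref{eq:bethe}
and~\eqref{eq:tables} decompose over the cycles. Consider a cycle whose two
perfect matchings have weights $x \geq y > 0$.
\begin{itemize}

\item It contributes the factor $x^2 + xy + y^2$ to $\permD(\mA)^2$.

\item A doubly stochastic matrix alternates between two values $z$ and $1-z$
  along the cycle. Since $s(z) + s(1-z) = 0$, the cycle contributes
  $\max_z x^z y^{1-z} = x$ to $\permB(\mA)$.

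\end{itemize}
The square of the ratio~\ding{194} is thus at most $3^m$. It equals $3^{n/2}$
exactly when every cycle has length four and satisfies $x = y$. This is the
condition in Theorem~\ref{thm:main}, and the same computation shows that the
condition is sufficient.

\section{Proof of Proposition~\ref{prop:transpositions}}
\label{app:transpositions}

The formula for $\E[c_1]$ follows from the independence of $\sigma_1$ and
$\sigma_2$.

Let $Z \defeq \perm(\mA)$, and let $Z_{i,j}$ be the permanent of $\mA$ with row
$i$ and column $j$ deleted. For $i \neq i'$ and $j \neq j'$, let $Z_{ii',jj'}$ be
the permanent with both rows and both columns deleted. The empty matrix has
permanent $1$. We need a standard path-switching inequality (for arguments of
this type, see, e.g., \cite{HL72,BSVV08}).

\begin{lemma}
  \label{lem:switch}
  For $i \neq i'$ and $j \neq j'$,
  \begin{align*}
    Z \cdot Z_{ii',jj'} &\leq Z_{i,j} Z_{i',j'} + Z_{i,j'} Z_{i',j}.
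  \end{align*}
\end{lemma}

\begin{proof}
  A term on the left corresponds to a perfect matching together with a matching
  that misses exactly $i, i', j, j'$. In their union, the component of row $i$ is
  an alternating path. Its first and last edges belong to the perfect matching,
  so it ends in column $j$ or column $j'$. Exchanging the two matchings along
  this path gives a term on the right with the same weight. The exchange
  preserves the union and can be undone, so the map is injective.
\end{proof}

For an ordered quadruple $(i,i',j,j')$ with $i \neq i'$ and $j \neq j'$, let
\begin{align*}
  x &\defeq \Pr[\sigma_1(i) = j, \, \sigma_1(i') = j']
     = a_{i,j} a_{i',j'} Z_{ii',jj'} / Z, \\
  y &\defeq \Pr[\sigma_1(i) = j', \, \sigma_1(i') = j]
     = a_{i,j'} a_{i',j} Z_{ii',jj'} / Z.
\end{align*}
Since $q_{i,j} = a_{i,j} Z_{i,j} / Z$, applying Lemma~\ref{lem:switch} to one of
the two factors $Z_{ii',jj'}$ in the product $xy$ gives
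\begin{align*}
  xy &\leq y \, q_{i,j} q_{i',j'} + x \, q_{i,j'} q_{i',j}.
\end{align*}

Each transposition of $\sigma_1 \circ \sigma_2^{-1}$ corresponds to exactly two
ordered quadruples with $\sigma_1(i) = \sigma_2(i') = j$ and
$\sigma_1(i') = \sigma_2(i) = j'$. Summing over all quadruples, we obtain
\begin{align*}
  \E[c_2]
    = \frac{1}{2} \sum xy
    &\overset{\mathrm{(a)}}{\leq} \sum y \, q_{i,j} q_{i',j'} \\
    &\overset{\mathrm{(b)}}{\leq} \sum y \, q_{i,j}^2
     \overset{\mathrm{(c)}}{=} \sum_{i,j} q_{i,j}^2 (1 - q_{i,j}).
\end{align*}
Step~(a) uses the preceding inequality and the symmetry $j \leftrightarrow j'$,
which exchanges $x$ and $y$. Step~(b) uses
$2 q_{i,j} q_{i',j'} \leq q_{i,j}^2 + q_{i',j'}^2$ and the symmetry
$(i,j) \leftrightarrow (i',j')$, which preserves $y$. Step~(c) holds because, for
fixed $(i,j)$, the events defining $y$ partition the event $\sigma_1(i) \neq j$.
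This proves Proposition~\ref{prop:transpositions}.

\end{document}
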